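# Counting the Unseen with a Fourth Moment: A Short Consistency Proof for the Bhat–Sproat Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

A corpus reveals only part of the vocabulary from which it is drawn. Bhat and Sproat (2009) estimate the number of missing word types by a truncated alternating sum of frequency counts. Their main theorem concerns i.i.d. samples of size $n$ in which every word has probability of order $1/n$ and the rescaled probabilities have a limiting distribution. It says that the error divided by $n$ has, almost surely, a limit of size at most $\epsilon$ once enough terms are kept. We give a short, self-contained proof that uses the binomial theorem, one inequality between probability mass functions, and a fourth moment. The number of terms printed in the original theorem is insufficient in general, as we show by example. We prove the theorem with this threshold corrected, and show that the corrected threshold is the best possible for the model.

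## 1 Introduction

The number of word types in a corpus understates the vocabulary of its source, because many rare words happen not to occur. Words seen once, twice or a few times carry information about how many were missed. Bhat and Sproat (2009) turn this information into an explicit estimator with a truncation parameter $M$. They analyze it in the *Large Number of Rare Events* (LNRE) model, where word probabilities lie between $\check c/n$ and $\hat c/n$ and, after rescaling, converge in distribution.

Our subject is the proof of their consistency theorem. The original argument finds the almost sure limit of the whole frequency profile, derives separate limits for the estimator and its target, and subtracts. We work with the error directly. It is a sum of bounded terms, one for each word. Treating these terms as independent costs a factor of at most $e\sqrt n$, and a fourth moment bound is strong enough to absorb that factor.

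One point about the statement should be made at the outset. The threshold for $M$ in Equation (20) of (Bhat and Sproat, 2009) has a term $-1$ in its denominator, and **with that threshold the theorem is false**. We prove it with the $-1$ moved outside the fraction. This implies the error bound that the original argument reaches. It also covers every choice of $\check c,\hat c,\epsilon,M$ for which the conclusion holds throughout the model (Section 4).

## 2 Previous Work

The related work falls into three groups.

1. *Consistency in the LNRE model.* The only earlier proof of the theorem known to us is the original one. It depends on the almost sure $L^1$ convergence of scaled profiles from (Wagner et al., 2006; Proposition 2 in the arXiv version). That result is proved with the Poisson limit of binomial probabilities, the Skorokhod representation, the Azuma–Hoeffding inequality and Scheffé's theorem. Ohannessian et al. (2011) build on the same result to obtain other consistent estimators of vocabulary size.

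2. *Linear estimators and polynomials.* Under Poisson sampling, each word contributes an exponential times a polynomial to the bias of an estimator of this type. We take this viewpoint from (Wu and Yang, 2019), and our Equation (7) is an instance of their bias identity. Their guarantees concern mean squared error and sample complexity for an estimator built from Chebyshev polynomials. A recent study of linear estimators for the related prediction problem is (Eriksson, 2026).

3. *Random allocations.* It is classical that multinomial counts are independent Poisson counts conditioned on their sum. The resulting comparison with factor $e\sqrt n$ appears, for equally likely cells, in (Mitzenmacher and Upfal, 2005, Chapter 5). Strong laws for occupancy counts in such conditioned schemes are proved, for example, in (Chuprunov and Fazekas, 2014). The use of fourth moments to prove a strong law goes back to Cantelli.

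The ingredients of our proof are thus known. Our contribution is to combine them into a short proof of this theorem and to correct its threshold. We use none of the cited results without proof.

## 3 The Estimator and its Consistency

### 3.1 The Scaling Model

Fix constants $0<\check c<\hat c<\infty$. For each sufficiently large $n$, we observe $n$ independent draws from a distribution $\mathbb P_n$ on a finite vocabulary $\Omega_n$. The samples for different $n$ lie on one probability space and may depend on each other in any way. Write $y_\omega=n\,\mathbb P_n(\omega)$ for the expected count of the word $\omega$. The LNRE assumption is

$$\check c\le y_\omega\le\hat c\qquad\text{for all }\omega\in\Omega_n. \tag{1}$$

Since $\sum_\omega y_\omega=n$, we have $|\Omega_n|\le n/\check c$.

### 3.2 Shadows and their Limit

**Definition 1** *The* scaled shadow *$Q_n$ is the distribution of $y_\omega$ when $\omega$ is drawn from $\mathbb P_n$. That is, $Q_n=\sum_\omega (y_\omega/n)\,\delta_{y_\omega}$.*

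As in (Bhat and Sproat, 2009), the second assumption of the model is that $Q_n$ converges weakly to a distribution $Q$ on $[\check c,\hat c]$.

### 3.3 Profiles and the Estimator

Let $N_\omega$ be the number of occurrences of $\omega$ in the sample, and let $\varphi_j$ be the number of words with $N_\omega=j$. The target is $\mathbb O_n=\varphi_0$, the number of unseen words. For an integer $M\ge0$, the Bhat–Sproat estimator is

$$\widehat{\mathbb O}_n=\sum_{k=0}^M(-1)^k a_k^M\,(k+1)!\,\varphi_{k+1},\qquad a_k^M=\frac1{\hat c^{\,k+1}}\sum_{\ell=k}^M\binom{\ell}{k}. \tag{2}$$

### 3.4 The Error of the Estimator

#### 3.4.1 The Idea

If the counts $N_\omega$ were independent, the centered error would be a sum of $O(n)$ independent bounded terms. After division by $n$, its fourth moment would be $O(n^{-2})$. Passing to the true counts weakens this to $O(n^{-3/2})$, which is still summable. We now give the full argument.

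#### 3.4.2 Consistency

**Theorem 1** *Assume (1) and that $Q_n\to Q$ weakly. For every integer $M\ge0$, almost surely,*

$$\lim_{n\to\infty}\frac{\mathbb O_n-\widehat{\mathbb O}_n}{n}=\int_{[\check c,\hat c]}\frac{e^{-y}}{y}\Big(1-\frac y{\hat c}\Big)^{M+1}dQ(y). \tag{3}$$

*In particular, for any $\epsilon>0$,*

$$\lim_{n\to\infty}\frac{|\mathbb O_n-\widehat{\mathbb O}_n|}{n}\le\epsilon\quad\text{almost surely,} \tag{4}$$

*provided that*

$$M\ge\frac{\check c\log_2e+\log_2(\epsilon\check c)}{\log_2(\hat c-\check c)-\log_2\hat c}-1. \tag{5}$$

**Proof:** *Step 1: the error is a sum over words.* Pascal's rule gives $\sum_{\ell=k}^M\binom\ell k=\binom{M+1}{k+1}$. Hence, by Equation (2),

$$\mathbb O_n-\widehat{\mathbb O}_n=\sum_{j\ge0}f(j)\varphi_j=\sum_{\omega}f(N_\omega),\qquad f(j):=j!\binom{M+1}{j}\Big(\!-\frac1{\hat c}\Big)^j. \tag{6}$$

The function $f$ vanishes for $j>M+1$, so $B:=\max_j|f(j)|$ is finite. By the binomial theorem, the mean of $f$ under the Poisson distribution with parameter $y$ is

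$$b(y):=\sum_{j\ge0}f(j)\frac{e^{-y}y^j}{j!}=e^{-y}\Big(1-\frac y{\hat c}\Big)^{M+1}. \tag{7}$$

Using Definition 1, we can therefore write

$$\frac{\mathbb O_n-\widehat{\mathbb O}_n}{n}=\int\frac{b(y)}y\,dQ_n(y)+R_n,\qquad R_n:=\frac1n\sum_\omega\big(f(N_\omega)-b(y_\omega)\big). \tag{8}$$

Since $b(y)/y$ is continuous on $[\check c,\hat c]$, the integral tends to the right side of Equation (3). We must show that $R_n\to0$ almost surely.

*Step 2: comparison with independent counts.* Let $Y_\omega$, $\omega\in\Omega_n$, be independent Poisson variables with means $y_\omega$. For every vector $k=(k_\omega)$ of nonnegative integers with sum $n$,

$$\Pr(N=k)=n!\prod_\omega\frac{(y_\omega/n)^{k_\omega}}{k_\omega!}=\frac{n!\,e^n}{n^n}\Pr(Y=k)\le e\sqrt n\,\Pr(Y=k). \tag{9}$$

The last step is the trapezoid bound for the concave function $\ln x$:

$$\ln n!-\tfrac12\ln n\le\int_1^n\ln x\,dx=n\ln n-n+1.$$

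As $N$ takes no other values, $\mathbb E\,g(N)\le e\sqrt n\;\mathbb E\,g(Y)$ for every function $g\ge0$.

*Step 3: the fourth moment.* The variables $Z_\omega=f(Y_\omega)-b(y_\omega)$ are independent, have mean zero, and satisfy $|Z_\omega|\le2B$. In the expansion of $(\sum_\omega Z_\omega)^4$, a term has mean zero unless its four indices can be split into two pairs of equal indices. At most $3|\Omega_n|^2$ terms have this form. By Step 2,

$$\mathbb E R_n^4\le\frac{e\sqrt n}{n^4}\,\mathbb E\Big(\sum_\omega Z_\omega\Big)^4\le\frac{e\sqrt n}{n^4}\cdot3|\Omega_n|^2(2B)^4\le\frac{48eB^4}{\check c^{\,2}\,n^{3/2}}. \tag{10}$$

Thus $\sum_nR_n^4$ has finite expectation and is almost surely finite. So $R_n\to0$ almost surely, which proves Equation (3).

Finally, the integrand in Equation (3) is nonnegative and decreasing on $[\check c,\hat c]$. The limit therefore lies between $0$ and

$$\frac{e^{-\check c}}{\check c}\Big(1-\frac{\check c}{\hat c}\Big)^{M+1}. \tag{11}$$

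Taking logarithms shows that this number is at most $\epsilon$ exactly when (5) holds. ∎

### 3.5 Estimation without Knowing $\hat c$

Bhat and Sproat (2009, Section 3.7) suggest removing the dependence on $\hat c$ by letting both parameters of the estimator vary with $n$. Since the bound (10) is explicit, it justifies this suggestion when the parameters grow slowly.

**Corollary 1** *Assume (1). In Equation (2), replace $\hat c$ and $M$ by deterministic $\hat c_n>0$ and integers $M_n\ge1$ such that $\hat c_n\to\infty$, $\hat c_n/M_n\to0$, and $(M_n+1)!\le n^{1/9}$ for large $n$. Then $(\mathbb O_n-\widehat{\mathbb O}_n)/n\to0$ almost surely.*

**Proof:** For large $n$ we have $\hat c_n\ge\max(1,\hat c)$. Equations (8) and (10) then hold with the new parameters and with $B\le(M_n+1)!\le n^{1/9}$. So $\mathbb ER_n^4=O(n^{-19/18})$ is summable, and $R_n\to0$ almost surely. The integral in Equation (8) lies between $0$ and $\check c^{-1}\exp(-\check cM_n/\hat c_n)$, which tends to zero. ∎

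One admissible choice is $M_n=\lceil\ln\ln n\rceil$ and $\hat c_n=\sqrt{M_n}$, for $n\ge3$.

## 4 Test Cases

Uniform distributions show that the threshold had to be changed and that it cannot be improved.

### 4.1 The Printed Threshold

The condition printed in (Bhat and Sproat, 2009) is

$$M\ge\frac{\check c\log_2e+\log_2(\epsilon\check c)}{\log_2(\hat c-\check c)-1-\log_2\hat c}. \tag{12}$$

Let $\mathbb P_n$ be uniform on $n$ words, and take $\check c=1$, $\hat c=2$ and $\epsilon=1/(16e)$. The right side of (12) is $(-4)/(-2)=2$, so $M=2$ is allowed. Here $Q=\delta_1$, and Equation (3) gives a limiting error of $1/(8e)=2\epsilon$. The conclusion (4) fails.

As a check, the estimator in this case is $\frac32(\varphi_1-\varphi_2)+\frac34\varphi_3$. Substituting the classical occupancy limits $\varphi_j/n\to1/(e\,j!)$ gives $\widehat{\mathbb O}_n/n\to7/(8e)$, whereas $\mathbb O_n/n\to1/e$.

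The slip is in the last step of the original proof. That proof bounds the limiting error by $e^{-\check c}(1-\check c/\hat c)^M/\check c$, but (12) only makes this quantity at most $2^M\epsilon$.

### 4.2 The Corrected Threshold

Given any $0<\check c<\hat c$, let $\mathbb P_n$ be uniform on $\lfloor n/\check c\rfloor$ words. Then (1) holds for large $n$, and $Q=\delta_{\check c}$. By Equation (3), the limiting error equals (11). Hence (5) is necessary as well as sufficient for (4) to hold for every source in the model.

## 5 Results and Discussion

We compare the proof with the earlier route.

- **Strength.** The assumptions, the estimator and the mode of convergence are those of the original theorem. Equation (3) is the limit in Equation (25) of (Bhat and Sproat, 2009), written in closed form. The bound (11) is smaller than their final bound by the factor $1-\check c/\hat c$.

- **Probability.** The elementary bounds (9) and (10) replace the profile convergence theorem and the four tools behind it. Even with the bias identity of (Wu and Yang, 2019) in hand, the earlier method needs a Poisson limit for the mean and a concentration inequality for dependent counts. Here neither is needed, because we center at the Poisson mean from the start and never compute the true mean.

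- **Algebra.** The unseen words are simply the term $j=0$ in Equation (6). This removes the separate limits for the full vocabulary, the observed vocabulary and the estimator. It also removes the geometric series for $1/y$ and the exchange of an infinite sum with an integral.

## 6 Conclusion

In the LNRE model with convergent scaled shadows, the consistency theorem for the Bhat–Sproat estimator follows from a binomial identity and a single fourth moment bound. The argument gives the exact limiting error. That formula shows that the printed threshold for $M$ must be corrected, and that (5) is the sharp replacement.
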